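# Exact extraction of nested *n*-of-*m* templates is NP-hard for 0/1 inputs or with a minimum gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Template-based rule extraction interprets a sigmoidal unit by finding the rule whose weight template is closest to the unit's weights. Alexander and Mozer's procedure examines $O(k^{L+2})$ templates for a unit with $k$ inputs taking values $-1/+1$ and *n*-of-*m* rules nested to level $L$. We show that an exponential dependence on $L$ is unavoidable in two settings: when the inputs are 0/1, and when they are $-1/+1$ and the template's scale parameter, or gain, must reach a prescribed minimum. In both, with rational weights written in binary and $L$ part of the input, exact extraction is NP-hard. Under the Exponential Time Hypothesis it cannot be done in $2^{o(L)}$ times a polynomial in the input length. The proof constructs units for which exponentially many rules are almost tied, and encodes Subset Sum in the continued fractions that describe these rules. We also show that a template whose distance is optimal up to a factor $1+\omega$ and an additive $\omega\|\mathbf w\|$ can be found in time polynomial in the input length and $1/\omega$, at every level. Our lower bound does not cover $-1/+1$ inputs with unrestricted gain.

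*Keywords:* Rule extraction; Weight templates; Computational complexity; Continued fractions

## 1. The cost of exact rule extraction

Choosing an *n*-of-*m* rule to fit a set of training examples is NP-hard (Pitt and Valiant, 1988). Choosing one to fit a trained unit's *weights* looks far easier. Alexander and Mozer (1999) associate each rule with a ray in weight space, called its template, and seek the template nearest to the weights. Although there are exponentially many rules, sorting the weights leaves only $O(k^2)$ candidates for a unit with $k$ inputs.

The method extends to rules in which an *n*-of-*m* expression is wrapped in $L$ alternating layers of disjunctions and conjunctions. The search then costs $O(k^{L+2})$. It is natural to suspect that this growth is an artifact of enumeration. The coefficients of a nested template decay geometrically from the outside in, which suggests fitting them one layer at a time. A method of that kind might be polynomial in both $k$ and $L$.

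This article rules out such a method, unless P = NP, for two forms of the problem that arise in Alexander and Mozer's work. The first uses their alternative 0/1 input encoding, which adds only a factor of $k$ to their search for simple rules. The second keeps the $-1/+1$ encoding and requires a minimum gain. They use the gain as a diagnostic, because a sigmoidal unit with small gain does not produce Boolean outputs.

In both forms, the inner layers of a rule feed back on the outer ones through a single number, the gain, and this channel is enough to carry an instance of Subset Sum. We know of no earlier published lower bound for nested template extraction. We also show that the difficulty is confined to exact or very precise answers.

## 2. Nested templates and the main results

A *rule* is built from literals, with each input used at most once. A level-0 rule is an expression $n$ of $(m\text{ literals})$, which we call the *core*. Each further level takes the OR or the AND of the previous rule with one or more new literals. The two constant rules are also allowed; their templates have zero weights and bias $\pm p$.

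Each nonconstant rule has a positive integer coefficient for every literal, and a pair of integers $(a,b)$. These are defined by attaching literals one at a time:

1. Core literals have coefficient 1, and the core has pair $(n,\,m+1-n)$.
2. A literal attached by OR has coefficient $a$, and the pair becomes $(a,\,a+b)$.
3. A literal attached by AND has coefficient $b$, and the pair becomes $(a+b,\,b)$.

By induction, the coefficients sum to $a+b-1$, and the rule is true exactly when the coefficients of its true literals sum to at least $a$.

The *template* with *gain* $p>0$ gives each literal's input the weight $p$ times its coefficient, with a minus sign if the literal is negated. Unused inputs have weight 0. The bias is

$$
p\,(b-a)\quad\text{for }-1/+1\text{ inputs},\qquad p\,(\nu-a+\tfrac12)\quad\text{for 0/1 inputs},\tag{1}
$$

where $\nu$ is the sum of the coefficients of the negated literals.

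At levels 0 and 1, the $-1/+1$ templates are exactly those of Alexander and Mozer (1999, Section 3.1 and Eqs. 7–10). They do not write out the deeper templates, and ours continue their boundary conditions: the net input is $\pm p$ when the rule is minimally satisfied or violated. The 0/1 template is the same net input after a change of variables, divided by 2.

We study two decision problems. Each takes as input $k$ rational weights and a rational bias, a level $L$, and a rational bound $d$. Distances are Euclidean and include the bias.

**Problem A.** With 0/1 inputs, is some template of level at most $L$ within squared distance $d$ of the unit?

**Problem B.** With $-1/+1$ inputs and a given rational $p_{\min}$, is some template of level at most $L$ and gain $p\ge p_{\min}$ within squared distance $d$ of the unit?

Enumeration solves both with $k^{O(L)}$ candidates. The Exponential Time Hypothesis (ETH) states that for some $s>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{sv})$.

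**Theorem 1.** *Problems A and B are NP-complete. Under ETH, neither can be solved in time $2^{o(L)}$ times a polynomial in the input length. These statements hold even if the $k$ weights are positive. They also hold for the variant of Problem B in which the gain must be the rule's least-squares gain $p^*$. All three problems remain NP-hard if the bound on the level is dropped.*

The variant asks whether any rule passes given thresholds on both of Alexander and Mozer's diagnostics, the extraction error and $p^*$.

**Theorem 2.** *Fix either encoding, a level bound $L$, and optionally a minimum gain. Let $\rho$ be the distance from the unit $\mathbf w\neq0$ to the nearest admissible template. For $0<\omega\le1$, an admissible template within distance $(1+\omega)\rho+\omega\|\mathbf w\|$ can be found in time polynomial in the input length and $1/\omega$. The polynomial does not depend on $L$.*

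A small example shows the mechanism behind Theorem 1. Consider these two rules and their 0/1 templates:

$$
\begin{aligned}
&AND\,[I_1,I_2,I_3,\,OR\,(I_4,\,AND\,(I_5,I_6))] &&p\,(3,\,3,\,3,\,2,\,1,\,1,\,-10.5),\\
&AND\,[I_1,I_2,I_3,I_4,\,OR\,(I_5,I_6)] &&p\,(2,\,2,\,2,\,2,\,1,\,1,\,-8.5).
\end{aligned}
$$

The first rule groups its literals into runs of lengths $3,1,2$. The second merges the first two runs, giving lengths $4,2$. The merger changes $a$ from 11 to 9, so a template of the same overall size needs a gain larger by the factor $11/9$.

We build a unit that fits a long rule, and every version of it obtained by merging runs at $r$ designated places, almost equally well. Each merger multiplies the best gain by a factor that we control. The term $\frac12p$ in Eq. (1) then lets the unit's bias ask for a particular gain. Finding the right set of mergers is a Subset Sum problem in the logarithms of the factors.

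## 3. The construction in detail

We first describe the coefficients of an arbitrary rule. We then choose the run lengths, the weights, and the bias, in that order. The lemmas are proved in Appendix A.

### 3.1. Slacks and run patterns

List a rule's coefficients from the outermost literal inward, padded with zeros, as $\mathbf u=(u_1,u_2,\dots)$. Put

$$
\sigma_i=1+\sum_{j>i}u_j,\qquad c_i=u_i\sigma_i-\sum_{j\ge i}u_j^2 .
$$

At position $i$, the *stay slack* is $u_i-u_{i+1}$ and the *switch slack* is $\sigma_{i+1}-u_i$.

**Lemma 1.** *For every rule and $1\le i\le k$:*

*(a) Both slacks are nonnegative. If $u_{i+1}\ge2$, one is zero and the other is at least $u_{i+2}$.*

*(b) A nonzero slack is at least $\sigma_i/(2k)$.*

*(c) $0\le c_i\le k^2$. Moreover, $c_i=0$ if $u_i\le1$, and $c_i=c_{i+1}$ if a slack at $i$ vanishes.*

*(d) If $u_1\ge2$, then $\{a,b\}=\{u_1,\sigma_1\}$.*

When a slack at $i$ vanishes, the numbers $t_j=pu_j$ and $S_j=p\sigma_j$ obey the corresponding branch of the recursion

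$$
S_i=t_{i+1}+S_{i+1},\qquad t_i=\begin{cases}t_{i+1}&\text{(stay)},\\ S_{i+1}&\text{(switch)}.\end{cases}\tag{2}
$$

**Lemma 2.** *Fix a branch of Eq. (2) at each of the positions $1,\dots,i-1$, where $i\le k$. The linear map $(t_i,S_i)\mapsto(t_1,S_1)$ has determinant $\pm1$, and every real solution satisfies*

$$
\sum_{j<i}t_j^2=t_1S_1-t_iS_i,\qquad S_1=PS_i+P't_i .
$$

*Here $P>0$ and $0\le P'\le(k-1)P$ depend only on the branches. If position $i-1$ is a switch, then $P'\le P$.*

In particular, for two solutions with $0\le t_i\le S_i$ and $S_i>0$, the ratios $S_1/S_i$ agree to within a factor $k$.

A *pattern* divides the $k$ positions into consecutive runs of lengths $x_1,\dots,x_\ell$. The last position of each run is a switch, and the others are stays. Starting from $u_k=\sigma_k=1$, Eq. (2) determines a vector $\mathbf u$. It is the coefficient vector of the rule that uses AND on the first run and alternates connectives from run to run. This rule has level less than $\ell$ and pair $(a,b)=(\sigma_1,u_1)$.

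Let $K$ denote the continuant, the numerator of a continued fraction. It is defined by $K()=1$, $K(x)=x$, and $K(x_1,x_2,\dots)=x_1K(x_2,\dots)+K(x_3,\dots)$. By Eq. (2), the coefficient on run $j$ is $K(x_{j+1},\dots,x_\ell)$, and $\sigma_1=K(x_1,\dots,x_\ell)$.

### 3.2. Encoding a number in two continued fractions

Suppose a pattern contains consecutive runs $y_1,1,z_1$. Define continued fractions by reading outward from the middle run:

$$
\xi=[y_1;y_2,\dots]\ \text{(to the left)},\qquad \zeta=[z_1;z_2,\dots]\ \text{(to the right)}.
$$

Expanding the continuants shows that merging $y_1,1$ into one run divides $\sigma_1$ by

$$
\frac{K(\xi,1,\zeta)}{K(\xi+1,\zeta)}=\frac{\xi\zeta+\xi+\zeta}{\xi\zeta+\zeta+1}=:\varphi(\xi,\zeta).\tag{3}
$$

We need to prescribe this factor very accurately. The runs must not be too long, since they use up inputs. They must not be too short either, since precision would then cost too many levels.

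**Lemma 3.** *Let $J\ge1$ and $Y\ge(2J+1)^4$ be integers, and let $T\in[Y,3Y]$ be rational. In polynomial time one can find integers $y_1,\dots,y_J,z_1,\dots,z_J\in[\sqrt Y,7Y]$ such that $\varphi(\xi,\zeta)=1+1/T$ for some reals $\xi=[y_1;\dots,y_J,\dots]$ and $\zeta=[z_1;\dots,z_J,\dots]$.*

Changing the partial quotients beyond the first $J$, or deleting them, moves $\xi$ by at most $K(y_2,\dots,y_J)^{-2}\le Y^{1-J}$. The same holds for $\zeta$. Both partial derivatives of $\ln\varphi$ have absolute value at most 1 when $\xi,\zeta\ge1$. Hence the rest of the pattern affects $\ln\varphi$ by at most $2Y^{1-J}$.

### 3.3. Laying out the runs

We use Subset Sum in the following form. There are $r$ integers $N_1,\dots,N_r\in[M,2M)$ with $M\le2^r$, and an integer target $0\le N_0\le\sum_{i\ge1}N_i$.

An instance with $r'$ numbers reduces to this form as follows. Take $M$ larger than their sum, add $M$ to each, include $\max(r',\lceil\log_2M\rceil)$ extra copies of $M$, and add $r'M$ to the target. The standard reduction from 3-SAT produces a linear number of integers of linear length (Cormen et al., 2009, Section 34.5.5). Thus this form is NP-hard. By the sparsification lemma (Impagliazzo et al., 2001), ETH implies that it has no $O(2^{s'r})$ algorithm for some $s'>0$. We assume throughout that $r$ exceeds a suitable absolute constant.

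Choose an integer $Y$ with $r^5\le Y\le2^{r/2}$, and set

$$
J=\lceil r/\log_2Y\rceil+3,\qquad R=r(2J+1),\qquad \delta=\frac1{3MY},\qquad \varepsilon=\frac\delta{200}.
$$

For each $i$, the number $1/(e^{\delta N_i}-1)$ lies strictly between $Y$ and $3Y$. Choose a rational $T_i\in[Y,3Y]$ with $|\ln(1+1/T_i)-\delta N_i|\le Y^{1-J}$. Apply Lemma 3 to $T_i$, and let *block $i$* be the sequence of run lengths

$$
y_J,\dots,y_1,\,1,\,z_1,\dots,z_J .
$$

The last position of its run $y_1$ is called a *hinge*. The *reference pattern* has three sections:

1. The *head* is one run of length 1 followed by $3R$ runs of length $Y$.
2. The *buffer* is $2R+24r$ runs of length 1.
3. The *item section* is blocks $1,\dots,r$, which together contain $R$ runs.

Let $L=6R+24r+1$ be the number of runs and $k$ their total length. Then $k\le7YL\le Y^2\le2^r$. Let $g$ be the second position of the buffer and $h$ its last position.

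For $I\subseteq\{1,\dots,r\}$, turn the hinges of the blocks in $I$ from switches into stays. This performs the mergers of Section 3.2. Write $\mathbf u^I$ and $\sigma^I_i$ for the resulting coefficients and sums. Then

$$
2^{-r}\sigma_i^\varnothing\le\sigma_i^I\le\sigma_i^\varnothing .\tag{4}
$$

Indeed, changing a hinge $f$ to a stay replaces $u_f=\sigma_{f+1}$ by $u_{f+1}$. Position $f+1$ is a switch, so $u_{f+1}\le\sigma_{f+1}\le2u_{f+1}$. The coefficients of Eq. (2) are nonnegative, so each change reduces the earlier entries by a factor between 1 and 2.

Let $Z=\sigma^\varnothing_{h+1}$, the continuant of the item section, so $Z\le Y^{2R}$. Start from $t^\circ_{h+1}=S^\circ_{h+1}=Z$ and apply Eq. (2) through the buffer and head to obtain $t^\circ_j$ and $S^\circ_j$ for $j\le h$. The long runs of the head give $S_1^\circ\ge Y^{3R}Z$, and hence

$$
4Z^2/S_1^\circ\le\varepsilon.\tag{5}
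$$

The gain that scales $\mathbf u^I$ to this size is $p_I=S_1^\circ/\sigma_1^I$. Position $h$ is a switch, so Lemma 2 gives $1\le p_\varnothing\le2$. Performing the mergers one at a time and using Section 3.2,

$$
\Big|\ln p_I-\ln p_\varnothing-\delta\sum_{i\in I}N_i\Big|\le3rY^{1-J}\le\varepsilon/10 .
$$

The last step uses $Y^{J-1}\ge2^rY^2$. Together with Eq. (4), this shows that $1\le p_I\le3$ for all $I$.

Choose a rational $p_0$ within $\varepsilon/2$ of $p_\varnothing e^{\delta N_0}$, so $p_0\le3$. Since the sums are integers and $\delta=200\varepsilon$,

$$
|p_I-p_0|\le\varepsilon\ \text{ if }\sum_{i\in I}N_i=N_0,\qquad |p_I-p_0|>100\varepsilon\ \text{ otherwise.}\tag{6}
$$

### 3.4. Choosing the weights

In this subsection and the next, $\mathbf w$ denotes the $k$ weights without the bias. We begin with

$$
w_j^\circ=t_j^\circ\quad(j\le h),\qquad w_j^\circ=Z/2\quad(j>h).
$$

We then perturb $\mathbf w^\circ$ to penalize departures from the reference pattern, except at the hinges.

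Let $s_i(\mathbf u)$ be the slack that vanishes at position $i$ in the reference pattern. Put $B=8^r$ and define multipliers $\mu_i$ as follows:

1. Set $\mu_k=B^3$. Work backward through the runs that end after position $g+1$. For a run of length $x$ ending at $e$, set $\mu_{e-j}=(2j-1)\mu_e$ for $1\le j\le x$.
2. When this is complete, reset $\mu_f$ to 0 at every hinge $f$.
3. Set $\mu_i=0$ for $i<g$. Choose $\mu_g$ so that the multipliers at all switch positions sum to $(Z-\varepsilon)/2$.

Each slack is an affine function of $\mathbf u$, with constant term 1 for a switch and 0 for a stay. Hence there is a vector $\mathbf F$ with

$$
\sum_i\mu_is_i(\mathbf u)=\tfrac12(Z-\varepsilon)+\langle\mathbf F,\mathbf u\rangle.\tag{7}
$$

The unit's weights are $\mathbf w=\mathbf w^\circ-\mathbf F$. We measure squared distance relative to a fixed offset:

$$
\Phi(\mathbf t)=\|\mathbf t-\mathbf w\|^2-C,\qquad C=C_0+\|\mathbf w\|^2-\|\mathbf w^\circ\|^2,\qquad C_0=\tfrac14(k-h)Z^2-Z^2 .
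$$

**Lemma 4.** *The weights satisfy $w_1\ge\dots\ge w_k\ge3B^3$. Furthermore:*

*(a) For every $I$, $\ \Phi(p_I\mathbf u^I)=\varepsilon p_I$ and $|p_Iu^I_1-t_1^\circ|\le\varepsilon$.*

*(b) Let $\mathbf u$ be the coefficient vector of a rule of any level, let $p>0$, and suppose $\Phi(p\mathbf u)\le1$. Then $\mathbf u=\mathbf u^I$ for some $I$, and $p\ge\frac12$. With $\Delta=p\sigma_1-S^\circ_1=(p-p_I)\sigma_1$,*

$$
\Phi(p\mathbf u)\ge\tfrac12\Delta^2-\varepsilon|\Delta|+\varepsilon p,\qquad pu_2-|\Delta|\ge10.
$$

Thus the $2^r$ vectors $\mathbf u^I$ are almost tied, and every other coefficient vector is worse.

### 3.5. Choosing the bias

For both problems we use the bound

$$
d=C+\varepsilon p_0+2\varepsilon^2 .
$$

Consider any template within squared distance $d$ of the unit. Its weights are a signed permutation of $p\mathbf u$, where $\mathbf u$ is its rule's coefficient vector. Since $\mathbf w$ is positive and nonincreasing, removing the signs and sorting cannot increase the distance to $\mathbf w$. Hence $\Phi(p\mathbf u)\le1$, and Lemma 4(b) applies. In particular, $\mathbf u=\mathbf u^I$ for some $I$ and $\Phi(p\mathbf u)\ge-1$.

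A negated literal would add at least $4pw_k>2$ to the squared distance, so there are none. Writing $v$ for the template's bias minus the unit's bias, we obtain

$$
\tfrac12\Delta^2-\varepsilon|\Delta|+\varepsilon(p-p_0)+v^2\le2\varepsilon^2 .\tag{8}
$$

Also $|p-p_I|\le|\Delta|$.

**Problem A.** Give the unit the bias $-S_1^\circ+p_0/2$.

Suppose $I$ solves the Subset Sum instance. Take the rule with coefficients $\mathbf u^I$, pair $(\sigma_1,u_1)$, and gain $p_I$. Then $v=(p_I-p_0)/2$. By Lemma 4(a) and Eq. (6), the squared distance is $C+\varepsilon p_I+v^2\le d$.

Conversely, suppose some template is within squared distance $d$. By Lemma 1(d), $a$ is either $u_1$ or $\sigma_1$. Position 1 is a switch, so $\sigma_1=u_1+u_2$. If $a=u_1$, then

$$
v=pu_2-\Delta+(p-p_0)/2\ge8,
$$

which contradicts Eq. (8). Hence $a=\sigma_1$ and $v=(p-p_0)/2-\Delta$. Substituting $p-p_0=2v+2\Delta$ into Eq. (8) gives

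$$
\tfrac12(|\Delta|-3\varepsilon)^2+(|v|-\varepsilon)^2\le7.5\,\varepsilon^2 .
$$

Therefore $|\Delta|\le7\varepsilon$ and $|v|\le4\varepsilon$. It follows that $|p-p_0|\le22\varepsilon$ and $|p_I-p_0|\le29\varepsilon$. By Eq. (6), $I$ is a solution.

**Problem B.** Give the unit the bias $t_1^\circ-S_1^\circ$, and set $p_{\min}=p_0-2\varepsilon$.

Suppose $I$ is a solution, and take the same rule and gain as before. Now $p_I\ge p_{\min}$ and $v=p_Iu_1^I-t_1^\circ$, so $|v|\le\varepsilon$. The squared distance is at most $C+\varepsilon p_I+\varepsilon^2\le d$.

Conversely, Eq. (8) and $p\ge p_{\min}$ give $p-p_0\le2.5\varepsilon$ and $|\Delta|\le4\varepsilon$. Hence $|p_I-p_0|\le7\varepsilon$, and $I$ is a solution.

For the least-squares variant, it remains to check that a solution $I$ has $p^*\ge p_{\min}$. The gain $p^*$ is positive, because the template and the unit agree in sign in every coordinate. It does at least as well as $p_I$, so Eq. (8) holds at $p^*$. Using $p^*-p_0\ge-\varepsilon-|\Delta|$ there gives $|\Delta|\le6\varepsilon$. Thus $|p^*-p_I|\le6\varepsilon/\sigma_1^I\le\varepsilon$, and $p^*\ge p_{\min}$.

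### 3.6. Completing the proof of Theorem 1

The construction has $k\le Y^2$ weights, each with $\mathrm{poly}(r)$ bits, and takes time polynomial in $r$ and $Y$. The rules that witness a solution have level less than $L$. The converse arguments apply to rules of every level.

Taking $Y=r^5$ therefore proves NP-hardness, with or without the level bound. The problems are in NP because a rule serves as a certificate: its squared distance is a quadratic in $p$ with rational coefficients.

For the ETH bound, fix $0<\tau\le\frac12$ and take $Y=\lfloor2^{\tau r}\rfloor$. Then $J=O(1/\tau)$, so $L=O(r/\tau)$, and the input length is at most $2^{2\tau r}\mathrm{poly}(r)$. An algorithm running in $2^{o(L)}$ times a fixed polynomial would solve Subset Sum in time $2^{O(\tau r)+o(r)}$, with the constant in $O(\tau r)$ independent of $\tau$. For small $\tau$ this contradicts ETH. ∎

### 3.7. Approximate extraction

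The reduction distinguishes templates whose extraction errors differ by exponentially small amounts. Theorem 2 shows that it could not work with inverse-polynomial differences, unless P = NP.

The algorithm searches only rules with $a+b$ polynomially bounded. Any other rule can be cut off at a suitable depth and rescaled, which changes its template very little and does not reduce its gain. Appendix A gives the details. Without a minimum gain we have $\rho\le\|\mathbf w\|$, so the extraction error, expressed as a fraction, is within $8\omega$ of the best possible.

## 4. Related work

### 4.1. Alexander and Mozer

Weight templates originate with McMillan (1992). The *n*-of-*m* templates, their nested forms, the pruning by sign and magnitude, and the two diagnostics are due to Alexander and Mozer (1995, 1999). They observe that 0/1 inputs are more expensive because the bias depends on which literals are negated.

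The obstacle found here is different, since none of our near-optimal rules has a negated literal. It comes from the constant $\frac12$ in the 0/1 bias, which makes the gain itself a quantity to be matched. The $-1/+1$ bias has no such constant, and this is why our reduction needs a minimum gain in that encoding.

### 4.2. Hall

Hall (1947) proved that every real number is, up to an integer, a sum of two continued fractions with bounded partial quotients, and he gave a corresponding result for products. Lemma 3 borrows his idea of refining two expansions together to meet one real constraint. It treats a different relation, and it keeps the partial quotients large as well as bounded. The lower bound on the quotients is what makes the number of levels linear in $r$ in the ETH argument.

### 4.3. Other research

Towell and Shavlik (1991) extract *n*-of-*m* rules by clustering weights. Odense and d'Avila Garcez (2020) search simple *n*-of-*m* rules in weight order and score them on data. The hardness result of Pitt and Valiant (1988) concerns fitting examples rather than a single weight vector.

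Rules made only of nested ANDs and ORs are the linear read-once functions (see Lozin et al., 2018), and related weight recursions appear in Isbell's (1956) majority games. The sum-of-squares identity in Lemma 2 is the classical dissection of a rectangle into squares by Euclid's algorithm.

Subset Sum has been encoded in products of $2\times2$ integer matrices (Bell and Potapov, 2012), and finding a nearest matrix product is hard in general (Begelfor et al., 2015). In those problems the instance supplies the matrices. Here the two matrices of Eq. (2) are fixed, and everything must be encoded in one sorted weight vector and a bias.

Theorem 2 is in the spirit of low-weight approximation of threshold functions (Diakonikolas and Servedio, 2009), although it approximates weight vectors rather than truth tables.

## 5. Conclusion and future directions

For 0/1 inputs, and for $-1/+1$ inputs with a minimum gain, exact template extraction cannot be made polynomial in the nesting level unless P = NP. Under ETH, its dependence on the level must be exponential. The dependence disappears once a small additive error is accepted. Our hard units have very large and precisely tuned weights, and we make no claim that training produces such units.

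Two questions remain open. The first is whether exact extraction is NP-hard for $-1/+1$ inputs with unrestricted gain. The second is whether $L$ must appear in the exponent of $k$. Theorem 1 excludes $2^{o(L)}$ times a polynomial, but leaves room for $2^{O(L)}$ times a polynomial.

## Appendix A

### A.1. Lemma 1

Let $i$ be a position outside the core. Before its literal is attached, the rule's pair contains $u_i$ and has sum $\sigma_i$. Afterward the pair is $\{u_i,\sigma_i\}$. This proves (d).

If $i+1$ is also outside the core, it follows that $u_i\in\{u_{i+1},\sigma_{i+1}\}$. Since $u_{i+1}\le\sigma_{i+1}$, one slack is zero and the other is nonnegative. If $i$ is the last position outside the core, then $u_{i+1}=1$, $\sigma_{i+1}=m$, and $u_i\in\{n,m+1-n\}$, so both slacks are nonnegative. At later positions $u_i\le1$ and nonnegativity is immediate.

When $u_{i+1}\ge2$, both $i$ and $i+1$ are outside the core. The slacks then sum to

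$$
\sigma_{i+1}-u_{i+1}=u_{i+2}+(\sigma_{i+2}-u_{i+1})\ge u_{i+2}\ge1 .
$$

This proves (a). In this case $\sigma_i\le2\sigma_{i+1}\le2ku_{i+2}$, which gives (b). If instead $u_{i+1}\le1$, then $\sigma_i\le k$, and (b) follows because slacks are integers.

If a slack at $i$ vanishes, then $\{u_i,\sigma_i-u_i\}=\{u_{i+1},\sigma_{i+1}\}$, so $c_i=c_{i+1}$. Direct calculation gives $c_i=0$ when $u_i\le1$, and $c_i=(n-1)(m-n)$ at the last position outside the core. These facts prove (c). ∎

### A.2. Lemma 2

Each branch of Eq. (2) has determinant $\pm1$ and satisfies $t_jS_j-t_j^2=t_{j+1}S_{j+1}$. Summing over $j$ gives the first identity.

The coefficients $(P,P')$ start at $(1,0)$. A stay sends them to $(P,P+P')$, and a switch sends them to $(P+P',P)$. Thus $P'/P$ increases by 1 at a stay and is at most 1 after a switch. ∎

### A.3. Lemma 3

The equation $\varphi(\xi,\zeta)=1+1/T$ is equivalent to $(\zeta-T)(\xi+1)=-(2T+1)$. Write $X_0=\zeta$ and $X_1=\xi$. We maintain an equation

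$$
(X_j-\alpha_j)(X_{j+1}-\beta_j)=\gamma_j ,\tag{9}
$$

starting from $(\alpha_0,\beta_0,\gamma_0)=(T,-1,-2T-1)$.

Substitute $X_j=q_j+1/X_{j+2}$, where $q_j$ is an integer and $\theta_j=q_j-\alpha_j\ne0$. Equation (9) becomes the same equation with index $j+1$, where

$$
\alpha_{j+1}=\beta_j+\gamma_j/\theta_j,\qquad\beta_{j+1}=-1/\theta_j,\qquad\gamma_{j+1}=-\gamma_j/\theta_j^2 .
$$

Write $|\gamma_j|=\lambda_j^2(2T+1)$ with $\lambda_j>0$, so that $\lambda_0=1$. Choose $q_j$ so that $\theta_j$ has the sign of $\gamma_j$ and

$$
\lambda_j\le|\theta_j|<\lambda_j+1 .
$$

Then $\lambda_{j+1}=\lambda_j/|\theta_j|\le1$ and $1/\lambda_{j+1}<1/\lambda_j+1$. By induction, $1/(j+1)\le\lambda_j\le1$.

For $j<2J$, it follows that $|\theta_j|<2$, that $|\beta_j|\le2J$, and that

$$
\gamma_j/\theta_j=\lambda_j\lambda_{j+1}(2T+1)\in\big[\,2\sqrt Y,\;6Y+1\,\big].
$$

Hence $q_0,\dots,q_{2J-1}$ lie in $[\sqrt Y,7Y]$, and $\alpha_{2J}>1$.

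Take $X_{2J+1}>1$ so large that Eq. (9) at index $2J$ gives $X_{2J}>1$. Substituting backward produces the required $\zeta$ and $\xi$, with $z_i=q_{2i-2}$ and $y_i=q_{2i-1}$.

Finally, clear denominators in Eq. (9) at index 0. Each substitution multiplies the size of the integer coefficients by at most $7Y+1$, and $\alpha_j,\beta_j,\gamma_j$ are fixed rational functions of those coefficients. All numbers therefore have polynomial length. ∎

### A.4. Lemma 4

**Size of the multipliers.** Let $i\ge h$ be a position that is not a hinge. In the following products, $x$ ranges over the lengths of the runs after the one containing $i$. At most $r$ of these runs have length 1, and $2x-1\ge x+1$ for the others. Hence

$$
\mu_i\ge B^3\prod(2x-1)\ge B^32^{-r}\prod(x+1)\ge B^32^{-r}u_i^\varnothing\ge B^2\sigma_i^\varnothing .\tag{10}
$$

The last step uses $\sigma_i^\varnothing\le ku_i^\varnothing$ and $k\le2^r$. In particular, $\mu_h\ge B^2Z$. Also $\mu_i=\mu_h$ for $g<i\le h$, and $\mu_h\le B^32^RZ$.

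Let $D=\sum_{i>g}\mu_i$, so $Z\le D\le k\mu_h$. We have $-D\le\mu_g\le0$. Slacks have coefficients in $\{-1,0,1\}$, so $|F_j|\le2D$.

The vector $\mathbf w^\circ$ is nonincreasing. At a switch position $j\le h-2$, Eq. (2) gives

$$
w_j^\circ-w_{j+1}^\circ\ge w_{j+2}^\circ .\tag{11}
$$

Thus $\mathbf w^\circ$ at least doubles with every two steps backward through the buffer. Since $w_h^\circ=Z$,

$$
w_{g+3}^\circ\ge2^{R+12r-3}Z\ge10kD .\tag{12}
$$

**The weights are sorted and positive.** Reading off coefficients in Eq. (7), with $\mu_0=0$, gives

$$
F_{j+1}-F_j=\mu_{j-1}+\begin{cases}-2\mu_j&j\text{ a stay}\\ +\mu_j&j\text{ a switch}\end{cases}\;+\;\begin{cases}+\mu_{j+1}&j+1\text{ a stay}\\ -\mu_{j+1}&j+1\text{ a switch.}\end{cases}
$$

For $j\le g-2$ this is zero. For $j\in\{g-1,g,g+1\}$ its absolute value is at most $4D$, which is less than $w^\circ_j-w^\circ_{j+1}$ by Eqs. (11) and (12).

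Now let $j\ge g+2$, and first consider the multipliers before the hinges are reset. They are positive and nonincreasing, so the expression is nonnegative at a switch. It is zero at a stay, because the multipliers along a run, read backward, are proportional to $1,1,3,5,\dots$.

Resetting a hinge $f$ affects three values of $j$:

- At $j=f-1$, it increases the expression.
- At $j=f$, it leaves $\mu_{f-1}-\mu_{f+1}=0$.
- At $j=f+1$, it leaves $\mu_{f+1}+\mu_{f+2}>0$.

Hence $\mathbf w$ is nonincreasing. Position $k-1$ is a stay, so $F_k=(Z-\varepsilon)/2-2\mu_k-\mu_{k-1}$. This gives $w_k=3B^3+\varepsilon/2$.

**Two expressions for $\Phi$.** Write $\mathbf t=p\mathbf u$ and $S_j=p\sigma_j$. By Eq. (7),

$$
\Phi(\mathbf t)=\|\mathbf t-\mathbf w^\circ\|^2-C_0-(Z-\varepsilon)p+2p\sum_i\mu_is_i .\tag{13}
$$

Suppose that $s_1=\dots=s_h=0$, and put $\Delta=S_1-S_1^\circ$. Lemma 2, applied to the difference of two solutions, gives

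$$
\sum_{j\le h}(t_j-w^\circ_j)^2=(t_1-t_1^\circ)\Delta-(t_{h+1}-Z)(S_{h+1}-Z).
$$

The definitions of $c_{h+1}$ and $\sigma_{h+1}$ give

$$
\sum_{j>h}(t_j-\tfrac Z2)^2=t_{h+1}S_{h+1}-c_{h+1}p^2-Z(t_{h+1}+S_{h+1}-p)+\tfrac14(k-h)Z^2 .
$$

Adding these,

$$
\|\mathbf t-\mathbf w^\circ\|^2=(t_1-t_1^\circ)\Delta-c_{h+1}p^2+Zp+C_0,\tag{14}
$$

and therefore

$$
\Phi(\mathbf t)=(t_1-t_1^\circ)\Delta-c_{h+1}p^2+\varepsilon p+2p\sum_{i>h}\mu_is_i .\tag{15}
$$

Suppose also that $S_1\le2S_1^\circ$. Position $h$ is a switch, so Lemma 2 gives $S_{h+1}\le4Z$. Its determinant statement gives

$$
|t_1S_1^\circ-S_1t_1^\circ|=Z\,|t_{h+1}-S_{h+1}|\le4Z^2 .
$$

Position 1 is a switch, so $\kappa=t_1^\circ/S_1^\circ\ge\frac12$. By Eq. (5),

$$
|t_1-t_1^\circ-\kappa\Delta|\le\varepsilon,\qquad\text{and hence}\qquad(t_1-t_1^\circ)\Delta\ge\tfrac12\Delta^2-\varepsilon|\Delta|\ge-1 .\tag{16}
$$

**Part (a).** For $\mathbf u^I$, every product $\mu_is_i$ vanishes, and $c_{h+1}=0$ by Lemma 1(c). At gain $p_I$ we have $\Delta=0$. Equations (15) and (16) now give (a). Equation (14) also shows that $\|p_\varnothing\mathbf u^\varnothing-\mathbf w^\circ\|^2\le kZ^2$.

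**Part (b), positions up to $g$.** Suppose $\Phi(\mathbf t)\le1$. Since $\Phi(p_\varnothing\mathbf u^\varnothing)\ge0$, the triangle inequality gives

$$
\|\mathbf t-\mathbf w^\circ\|\le\|p_\varnothing\mathbf u^\varnothing-\mathbf w^\circ\|+2\|\mathbf F\|+1\le\sqrt k\,(Z+4D)+1\le kD .
$$

By Eqs. (11) and (12), $t_i>t_{i+1}>0$ at every switch position $i\le g+1$. In particular $u_{g+1}\ge2$, so one slack vanishes at every $i\le g$ by Lemma 1(a).

At a switch position, the vanishing slack must be the switch slack. At a stay position, a nonzero stay slack would give $t_i-t_{i+1}\ge t_{i+2}\ge9kD$. But $w_i^\circ=w_{i+1}^\circ$ gives $t_i-t_{i+1}\le2kD$. Therefore $s_1=\dots=s_g=0$, and all terms $\mu_is_i$ in Eq. (13) are nonnegative.

Now $S_1=t_1+t_2$ and $S_1^\circ=w_1^\circ+w_2^\circ$. It follows that

$$
|\Delta|\le2kD,\qquad \tfrac12S_1^\circ\le S_1\le2S_1^\circ,\qquad t_2-|\Delta|\ge7kD\ge10 .\tag{17}
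$$

**Part (b), the remaining positions.** We first note that if $f$ is a hinge and $s_{f+1}=0$, then a slack at $f$ vanishes. For $u_{f+1}\ge2$ this is Lemma 1(a). Otherwise $u_{f+1}=\sigma_{f+2}=1$, which forces $\sigma_{f+1}=1$ and $u_f=1$.

Suppose, for a contradiction, that some position other than a hinge has $s_i>0$. Take the first such position, so $i>g$. By the preceding remark, there is a set $I$ such that $\mathbf u$ and $\mathbf u^I$ follow the same branches of Eq. (2) at positions $1,\dots,i-2$.

Apply Lemma 2 at index $i-1$, and use $\sigma_i\le\sigma_{i-1}\le2\sigma_i$ for both rules. This shows that $S_i/\sigma_i^I$ is within a factor $2k$ of $S_1/\sigma_1^I$. The latter lies in $[\frac12,6]$ by Eq. (17). With Eq. (4) and Lemma 1(b), we obtain

$$
\sigma_i^\varnothing/B\le S_i\le B\sigma_i^\varnothing,\qquad ps_i\ge\frac{\sigma_i^\varnothing}{2kB}.\tag{18}
$$

There are two cases. In both we use $s_i\ge1$ and $B\ge k^3$.

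*Case $i\le h$.* Here $\mu_i\ge B^2Z$ and $\sigma_i^\varnothing\ge Z$. One copy of $p\mu_is_i$ in Eq. (13) exceeds $Zp$, so

$$
\Phi(\mathbf t)\ge-\tfrac14kZ^2+p\mu_is_i\ge-\tfrac14kZ^2+\frac{BZ^2}{2k}>1 .
$$

*Case $i>h$.* Equations (15) and (16) apply. Since $p\le S_i$, Lemma 1(c) and Eqs. (10) and (18) give

$$
c_{h+1}p^2\le k^2B\sigma_i^\varnothing\,p\le p\mu_is_i .
$$

Therefore

$$
\Phi(\mathbf t)\ge-1+p\mu_is_i\ge-1+\frac B{2k}>1 .
$$

Both cases contradict $\Phi(\mathbf t)\le1$. Thus $s_i=0$ at every position other than a hinge, and one slack vanishes at every hinge. As $s_k=0$ means $u_k=1$, we conclude that $\mathbf u=\mathbf u^I$ for some $I$.

Equation (17) gives $p\ge p_I/2\ge\frac12$ and the second inequality of (b). Equations (15) and (16), with $c_{h+1}=0$, give the first. ∎

### A.5. Theorem 2

Here vectors include the bias. Let $Q=\lceil20k^2/\omega\rceil$, and call a rule *small* if it is constant or has $a+b\le(k+1)Q$.

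**Searching the small rules.** A pair $(a,b)$ and the number of literals outside the core determine all connectives and coefficients. Indeed, an outermost OR requires $a<b$, an outermost AND requires $a>b$, and either can be undone uniquely. There are thus polynomially many small shapes, and we retain those of level at most $L$.

For $-1/+1$ inputs, assign literals by the signs and magnitudes of the weights, as Alexander and Mozer do.

For 0/1 inputs, also fix $\nu$, which fixes the template's bias and norm at unit gain. It remains to maximize the inner product with $\mathbf w$. By the rearrangement inequality, the positive literals take the largest weights in order, and the negated literals take the smallest weights in order. A dynamic program chooses the signs. Its state consists of the position, the number of negations so far, and the sum of their coefficients.

In either encoding, the best admissible gain is then found by minimizing a quadratic. The best small template can therefore be found in polynomial time.

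**Truncating a large rule.** Let $\mathbf t$ be a template with gain $p$ whose rule is not small. For a position $i$ outside the core, let $(a_i,b_i)$ be the pair of the subrule inside literal $i$. Write

$$
a+b=P_ia_i+P_i'b_i,\qquad (P_0,P_0')=(1,1).
$$

An OR replaces $P$ by $P+P'$, and an AND replaces $P'$ by $P+P'$. Hence $m_i=\min(P_i,P_i')$ is nondecreasing and satisfies $m_i\ge(P_i+P_i')/(k+1)$. The sum $P_i+P_i'$ at most doubles in one step.

The core's pair has sum at most $k+1$, and the rule is not small. So there is a first $i$ with $Q\le P_i+P_i'<2Q$. Replace the subrule inside literal $i$ by one of its own literals. The new rule is small and has no greater level. Its pair $(a',b')$ satisfies $a'+b'=P_i+P_i'\le a+b$.

Put $S=p(a+b)$, and give the new rule the gain $p'=S/(a'+b')\ge p$. Call its template $\mathbf t'$.

Each attachment acts on pairs with determinant 1. For $j\le i$, this gives

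$$
|pu_j-p'u_j'|=\frac{S\,m_j\,|a_i-b_i|}{(a+b)(a'+b')}\le\frac SQ ,
$$

because $m_j(a_i+b_i)\le a+b$. The removed subrule has size $p(a_i+b_i)\le(k+1)S/Q$, and its replacement has size $2p'\le2S/Q$.

In either encoding, the bias is a combination of $pu_1,\dots,pu_i$ with coefficients in $\{-1,0,1\}$, plus a term bounded by the size of the inner subrule. These coefficients are the same for both rules. Hence $\|\mathbf t-\mathbf t'\|\le10kS/Q$. Since $S\le2\sqrt k\,\|\mathbf t\|$, we obtain $\|\mathbf t-\mathbf t'\|\le\omega\|\mathbf t\|$.

Apply this to the nearest admissible template if it is not already small. Its norm is at most $\rho+\|\mathbf w\|$, so some small admissible template lies within distance $(1+\omega)\rho+\omega\|\mathbf w\|$ of the unit. ∎
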